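# Exactness of the generalized cutset relaxation for the elementary shortest path problem with random costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Elementary Shortest Path Problem (ESPP) is NP-hard, yet its linear relaxation with generalized cutset inequalities (*GCS*) often has an integer optimum in experiments. We ask how many negative costs a random instance can have before exactness ceases to hold with high probability. We consider the complete digraph on $n$ nodes with costs $X_{ij}-\lambda$, where the $X_{ij}$ are independent exponentials of mean $n$, one for each pair of nodes, and $\lambda>0$ is fixed.

If $\lambda<1/e$, the *GCS* bound equals the optimum with high probability. The optimum has order $\log n$, and four other standard relaxations miss it by order $n$. If $\lambda>1/e$, the *GCS* bound is inexact with probability bounded away from zero, although its relative gap tends to zero. When opposite arcs have independent costs and $\lambda<1/e$, *GCS* is again exact with high probability, and we compute the limiting probability that each of the other four relaxations is exact.

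*Keywords:* integer programming, elementary shortest path, generalized cutset inequalities, probabilistic analysis, random graphs

## 1. Introduction

In the ESPP we are given a digraph with arbitrary arc costs and two nodes $s$ and $t$, and we look for a cheapest $s$-$t$ path that repeats no node. The flow relaxation solves the problem if there are no negative cycles. Otherwise, subtours have to be excluded by further constraints.

Taccari [12] compares six ways of doing so. He proves that the formulation with generalized cutset inequalities (*GCS*) has the same relaxation as the multicommodity-flow formulation of Ibrahim et al. [5]. In his experiments, this relaxation returns an integer optimum on almost 30% of the instances, against less than 2% for the weaker relaxations tested. On large random instances its relative gap is negligible, but integer optima are uncommon. These observations raise a question: for which random costs can one rely on the relaxation alone to solve the ESPP?

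Related probabilistic work mostly concerns optimal values. Janson [6] studies shortest paths with nonnegative random costs, and Ma and Maillard [9] treat signed costs on sparse random graphs. The constant $1/e$ is the critical average weight for long paths in a randomly weighted complete graph; see Aldous [1] and Ding and Goswami [3]. Mathieu and Wilson [10] find the same constant for minimum mean cycles. For the random Travelling Salesman Problem (TSP), matching relaxations are asymptotically tight [7, 4, 13], and Schawe and Hartmann [11] observe numerically a transition in the integrality of TSP relaxations. We know of no earlier theorem on the exactness of an ESPP relaxation for random instances with negative cycles.

In this article we show that, for symmetric costs in the mean-field model, *GCS* is exact with high probability below $1/e$, and that this fails above $1/e$. The first statement holds even though there are linearly many negative cycles with two arcs.

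Section 2 describes the relaxation and the cost models. Section 3 contains the results on *GCS*, and Section 4 compares it with the weaker formulations. Section 5 lists the cases that remain open.

## 2. Relaxation and cost models

Let $G=(V,A)$ be the complete digraph on $n$ nodes, with the arcs entering $s$ or leaving $t$ removed. The nodes of $V_{st}:=V\setminus\{s,t\}$ are called *inner*. We write $\delta^+(S)$, $\delta^-(S)$ and $A(S)$ for the arcs leaving, entering and contained in $S$, and we put $z_k:=x(\delta^+(k))$.

### 2.1. Generalized cutset inequalities (GCS)

The *GCS* relaxation minimizes $\sum c_{ij}x_{ij}$ over $x\ge0$ subject to

$$x(\delta^+(i))-x(\delta^-(i))=\mathbf 1_{i=s}-\mathbf 1_{i=t}\qquad\forall i\in V,\tag{1}$$

$$z_i\le1\qquad\forall i\in V,\tag{2}$$

$$x(\delta^+(S))\ge z_k\qquad\forall k\in S\subseteq V_{st}.\tag{3}$$

We denote its value by LP and the optimal value of the ESPP by OPT. A relaxation is *exact* if its value is OPT.

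*Observation.* Every feasible point satisfies

$$x_{ij}+x_{ji}\le z_j\qquad\forall j\in V_{st},\ i\ne j.\tag{4}$$

For inner $i$, this is (3) with $S=\{i,j\}$ and $k=i$. For $i\in\{s,t\}$, only one of the two arcs exists.

### 2.2. Random costs

Fix $\lambda>0$. Each arc has an exponential *weight* $X_{ij}$ of mean $n$, and *cost* $c_{ij}=X_{ij}-\lambda$. A node thus has about $\lambda$ negative outgoing arcs on average.

In the *symmetric model*, opposite arcs share a weight and form one *edge*. In the *asymmetric model*, every arc is an edge by itself. In both models, distinct edges have independent weights. Unless stated otherwise, a cycle consists of distinct edges, so that it has length at least three in the symmetric model.

We write "w.h.p." for "with probability tending to 1", and $\omega:=\lceil\log\log n\rceil$. For $\theta>0$,

$$\mathbb E\,e^{-\theta c_{ij}}\le m(\theta)/n,\qquad m(\theta):=e^{\lambda\theta}/\theta.\tag{5}$$

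If $\lambda<1/e$, let $\gamma$ be the unique number larger than $\lambda$ with

$$\gamma e^{\lambda/\gamma}=1.$$

Then $m(\theta)<1$ for $1/\gamma<\theta\le1/\lambda$.

### 2.3. Overview

Table 1 collects the results. The four weaker relaxations are recalled in Section 4.

*Table 1: Behavior of the relaxations as $n\to\infty$.*

| model | OPT | *GCS* | *DFJ, MTZ, RLT, SF* |
|---|---|---|---|
| symmetric, $\lambda<1/e$ | $\sim\gamma\log n$ | exact w.h.p. | value $-\Theta(n)$ |
| symmetric, $\lambda>1/e$ | $-\Theta(n)$ | inexact with probability $\Omega(1)$; relative gap $o(1)$ | not treated |
| asymmetric, $\lambda<1/e$ | $\sim\gamma\log n$ | exact w.h.p. | exact with probability $\to\gamma e^{\lambda}$ |

## 3. Probabilistic results

### 3.1. Exactness below $1/e$

Throughout this subsection $\lambda<1/e$. Call a subgraph *small* if it is a subdivision of a multigraph with at most ten edges and no isolated nodes. In the asymmetric model, the multigraph and its subdivision are directed. The *excess* of a subgraph is its number of edges minus its number of inner nodes.

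**Lemma 1.** *Fix $\varepsilon>0$. In both models, w.h.p. every small subgraph of excess $j\in\{0,1,2\}$ costs at least $(j\gamma-\varepsilon)\log n$, and every path on inner nodes costs at least $-(\lambda+\varepsilon)\log n$.*

*Proof.* There are $O(k^{O(1)})$ shapes of small subgraphs with $k$ edges, counting the possible positions of $s$ and $t$. A shape of excess $j$ has at most $n^{k-j}$ embeddings. By (5) and Markov's inequality, the expected number of small subgraphs of excess $j$ and cost at most $u$ is at most

$$\sum_k O(k^{O(1)})\,m(\theta)^k n^{-j}e^{\theta u}=O(n^{-j}e^{\theta u}),$$

provided that $m(\theta)<1$. For the first claim, take $\theta$ slightly above $1/\gamma$. For the second, take $j=-1$ and $\theta=1/\lambda$. □

The next estimate is of a familiar kind (compare [6, 9]). We include a proof for our models.

**Lemma 2.** *Fix $\varepsilon>0$. In both models, w.h.p. $|\mathrm{OPT}-\gamma\log n|\le\varepsilon\log n$.*

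*Proof.* The lower bound is Lemma 1 with $j=1$.

For the upper bound, let $g=(\gamma r)^r/r!$. As $r\to\infty$, we have $(\log g)/r\to\log(e\gamma)=(\gamma-\lambda)/\gamma$. Fix $r$ such that $g>1$ and $(\gamma-\lambda)r/\log g<\gamma+\varepsilon/2$. Put $b=\lceil\log n/\log g\rceil$ and $k=rb$.

Let $V_1$ consist of the $\omega$ inner nodes with the cheapest edges from $s$. Among the other inner nodes, let $V_2$ consist of the $\omega$ with the cheapest edges to $t$. W.h.p. all these edges have weight $O(\omega)$.

Consider the paths with $k$ edges from $V_1$ to $V_2$ whose other nodes lie in $V_{st}\setminus(V_1\cup V_2)$. Call such a path *good* if each of its $b$ consecutive blocks of $r$ edges has weight at most $\gamma r$. A good path costs at most $(\gamma-\lambda)k$, so it suffices to find one. Their number $Z$ satisfies

$$\mathbb EZ=(1-o(1))\,\omega^2g^b/n\to\infty.$$

Fix one path $P$. Suppose that $P'\ne P$ shares $i$ edges with $P$, forming $q$ maximal common subpaths, of which $a\le2$ contain an end of $P$. Given these subpaths and their positions, there are at most $\omega^{2-a}n^{k-1-i-q+a}$ choices for $P'$.

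At most $2q$ blocks of $P'$ are partly shared, and at most $b-i/r$ contain no shared edge. Hence

$$\Pr(P'\text{ good}\mid P\text{ good})\le C^q g^{\,b-i/r}n^{-(k-i)},$$

where $C$ depends only on $r$ and $\lambda$. A common subpath that contains no end has at most $2k^2$ choices of positions and direction. Summing the geometric series over the lengths of the subpaths gives

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac1{\mathbb EZ}+(1+o(1))\bigl(1+O(1/\omega)\bigr)^2\sum_{q\ge0}\bigl(O(k^2/n)\bigr)^q\to1.$$

Thus $Z>0$ w.h.p. □

In the symmetric model, a *trail* is a walk that repeats no arc and never follows an arc immediately by its opposite. It may use an edge in both directions, and then it pays for that edge twice. For a *closed trail*, the condition on opposite arcs is imposed cyclically.

From now on in this subsection, $\varepsilon:=(\gamma-\lambda)/10$.

**Lemma 3.** *In the symmetric model, w.h.p. every trail on inner nodes costs at least $-(\lambda+2\varepsilon)\log n$, and every closed trail has nonnegative cost.*

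*Proof.* Assume the conclusion of Lemma 1. Follow a trail until it first repeats a node. At that moment it consists of a path, called the stem, followed by a cycle.

The next step cannot use an edge of that cycle. The trail therefore retraces a possibly empty final part of the stem, and then follows new edges until it meets an old node again. Up to that moment, its support is small and the edges used twice form a path.

If the trail does meet an old node again, call the part traversed so far a *complete piece*. Its support has excess 1, so it costs at least

$$(\gamma-\varepsilon)\log n-(\lambda+\varepsilon)\log n>0.$$

A trail that stops earlier is a path or has a support of excess 0. It costs at least $-(\lambda+2\varepsilon)\log n$. Every trail splits into complete pieces and one such remainder, which proves the first claim.

Now take a closed trail whose support is not a single cycle. Repeat it indefinitely. Every window of one period is a trail whose support has at least two independent cycles. The infinite walk therefore splits into complete pieces of bounded length, and so the cost of one period is nonnegative.

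This argument does not cover closed trails that are single cycles, and these can be negative. **The second claim must therefore be restricted to closed trails that are not cycles**, which is the only form used below. □

**Theorem 4.** *Let $\lambda<1/e$. In both models, w.h.p. $\mathrm{LP}=\mathrm{OPT}$.*

*Proof.* Assume the conclusions of the lemmas above, and let $U$ be the set of inner nodes on negative cycles of $G$. By (5) with $\theta=1/\lambda$, the expected total length of these cycles is at most $\sum_k(e\lambda)^k<\infty$. So w.h.p. their total length is at most $\omega$, and each of their edges costs at most $\lambda\omega$.

These cycles are node-disjoint. Otherwise, one of them and a part of another would form a small subgraph of excess 1 and cost at most $\lambda\omega^2$, contradicting Lemma 1.

We treat the symmetric model first. Let $x$ satisfy (1)–(3), and put $B=U\cup\{s,t\}$.

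*Decomposing $x$.* At a node $v\notin B$, the incoming flow can be assigned to the outgoing arcs so that no flow from $(u,v)$ goes to $(v,u)$. Indeed, the supply condition of this transportation problem is (4) for a single incoming arc, and it is trivial for two or more.

Set aside the arcs of the negative cycles, in both directions. The assignments define a flow on the digraph whose vertices are the remaining arcs. Decompose this flow into simple paths and cycles. This expresses the remaining part of $x$ as a nonnegative combination of

- closed trails that avoid $B$, and
- trails that have both ends in $B$ and no other node in $B$.

The closed trails have nonnegative cost. For cycles this follows from the definition of $U$, and for the others from Lemma 3.

*Bounding the other trails.* Let $W$ run from $b$ to $b'$, with $b,b'\in B$. Let $F_0$ be the union of the negative cycles through $b$ or $b'$. It has excess 0 and cost at most 0.

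If the intermediate nodes of $W$ are distinct, then $F_0\cup W$ is small and has excess 1. Hence

$$c(W)\ge(\gamma-\varepsilon)\log n.\tag{6}$$

Otherwise, let $W_1$ be the part of $W$ up to the first repetition of an intermediate node. Then $F_0\cup W_1$ has excess 1. If $b=b'$, Lemmas 1 and 3 give

$$c(W)\ge(\gamma-\lambda-3\varepsilon)\log n=7\varepsilon\log n.\tag{7}$$

If $b\ne b'$, read $W$ backwards from $b'$ until a node is repeated or belongs to $W_1$. Call the part read $W_3$. It shares no edge with $W_1$, and $F_0\cup W_1\cup W_3$ is small and has excess 2. Applying Lemma 3 to the part between $W_1$ and $W_3$, we obtain

$$c(W)\ge(2\gamma-\lambda-3\varepsilon)\log n=(\gamma+7\varepsilon)\log n.\tag{8}$$

By Lemma 2, the last quantity exceeds OPT. Thus every trail from $s$ to $t$ in the decomposition costs at least OPT. By (6)–(8), every trail with $b\ne b'$ costs at least $(\gamma-\varepsilon)\log n$, and every trail from $U$ to $U$ costs at least $7\varepsilon\log n$.

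*Summing up.* Let $E$ be the total coefficient of the trails that end in $U$, and let $a$ be that of the trails from $s$ to $U$. By (1), the trails from $s$ to $t$, from $U$ to $t$, and from $U$ to $U$ have total coefficients $1-a$, $a$ and $E-a$, respectively.

Constraint (3) with $S=U$ gives $z_k\le x(\delta^-(U))\le E$ for $k\in U$. The arcs set aside therefore cost at least $-\lambda\omega E$ in total. It follows that

$$\begin{aligned}c\cdot x&\ge(1-a)\,\mathrm{OPT}+2a(\gamma-\varepsilon)\log n+7\varepsilon(E-a)\log n-\lambda\omega E\\&\ge\mathrm{OPT}+E\,(7\varepsilon\log n-\lambda\omega),\end{aligned}\tag{9}$$

where we used $\mathrm{OPT}\le(\gamma+\varepsilon)\log n$ and $\gamma\ge10\varepsilon$. The last term is nonnegative for large $n$.

In the asymmetric model, set aside the arcs of the negative cycles and use ordinary flow decomposition. It yields cycles that avoid $B$, and walks from $B$ to $B$ with distinct intermediate nodes outside $B$. Only (6) is needed, and (9) follows in the same way. □

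### 3.2. Failure of exactness above $1/e$

In this subsection and the next, costs are symmetric. We use the following result [1, 3]: for every $\lambda'>1/e$ there is $\rho>0$ such that w.h.p. some path has at least $\rho n$ edges and average weight at most $\lambda'$.

*Observation.* Suppose that a path on inner nodes is chosen independently of the edges at $s$ and $t$. Then w.h.p. OPT is at most its cost plus $o(n)$. To see this, join $s$ to the best of its first $\sqrt n$ nodes, and $t$ to the best of its last $\sqrt n$ nodes. Each discarded edge raises the cost by at most $\lambda$. If the path has fewer than $2\sqrt n$ nodes, use instead the cheapest $s$-$t$ path with two edges.

Taking $1/e<\lambda'<\lambda$, we obtain a constant $\kappa>0$ such that

$$\mathrm{OPT}\le-\kappa n\quad\text{w.h.p.}\tag{10}$$

It is convenient to give each pair of nodes infinitely many parallel edges, whose weights form a Poisson process of rate $1/n$ on $[0,\infty)$. Only the cheapest one matters, so the joint law of LP and OPT is unchanged.

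We need two facts about a Poisson process $\eta$ with intensity measure $\nu$. The first is the Mecke formula [8]:

$$\mathbb E\sum_{\text{distinct }p_1,\dots,p_j\in\eta}f(p_1,\dots,p_j,\eta)=\int\mathbb Ef(p_1,\dots,p_j,\eta\cup\{p_1,\dots,p_j\})\,d\nu^j\qquad(f\ge0).$$

For the second, declare some nonempty point sets of bounded size to be *bad*, and let $\mu$ be the expected number of bad subsets of $\eta$. Then

$$\Pr(\eta\text{ has no bad subset})\ge e^{-\mu}.\tag{11}$$

This is a standard consequence of the Harris inequality [8]. For finite $\nu$, let $f(\tau)$ and $\mu(\tau)$ be this probability and this expectation at intensity $\tau\nu$. Having no bad subset is a decreasing event, while the number of bad sets completed by a new point is increasing. Hence $-f'\le f\mu'$, which gives (11). The general case follows by truncation.

A *link* is an additional edge, with some weight $w\ge0$ and cost $w-\lambda$. A *random negative link* has independent uniform inner ends and a weight uniform on $[0,\lambda]$. It is ignored if its ends coincide.

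**Lemma 5.** *Fix $N$ and $j$. Let $I$ be the Poisson instance with $N$ given inner nodes removed, and let $J$ be $I$ with at most three independent random negative links added. For large $n$,*

$$\sum_{e_1,\dots,e_j}\int\Pr\bigl(\text{the optimal path of }J+\{(e_i,w_i)\}_{i\le j}\text{ uses all these }j\text{ links}\bigr)\prod_{i=1}^j\frac{(1+w_i)\,dw_i}{n^2}\le C_j,$$

*where the $e_i$ range over pairs of nodes of $I$, and $C_j$ depends only on $j$ and $\lambda$.*

*Proof.* Let $P$ be the optimal path of $I$, and let $K$ be the number of negative edges of $I$. Apply the Mecke formula to all the added links. The left-hand side is at most a constant times

$$\mathbb E\Bigl[(1+K/n)^3\Bigl(\frac1n\sum_{e\in P}(1+X_e)\Bigr)^j\Bigr].$$

Since $c(P)\le c_{st}$, the inner sum is at most $(1+\lambda)n+X_{st}$. Both $K/n$ and $X_{st}/n$ have bounded moments of every order. □

**Theorem 6.** *Let $\lambda>1/e$. In the symmetric model, for every constant $D>0$,*

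$$\liminf_{n\to\infty}\Pr(\mathrm{OPT}-\mathrm{LP}\ge D)>0.$$

*Proof.* We plant a subgraph that creates a gap, and then show that planting is unnecessary.

*The gadget.* Take two disjoint triangles, and attach to each of their six corners a path of $h$ edges, called a *leg*. The free ends of the legs are the *feet*: $a_1,a_2,a_3$ for the first triangle and $b_1,b_2,b_3$ for the second. The other $N=6h$ nodes are *private*.

Fix $N$ inner nodes as the private nodes, and let $I$ be the Poisson instance on the remaining nodes. Choose the feet independently and uniformly among the inner nodes of $I$. They are distinct w.h.p. The *planted instance* is the full Poisson instance together with the gadget edges, which receive independent weights uniform on $[0,\lambda/10]$.

For the analysis only, associate with each pair of feet a link whose weight is uniform on $[0,\lambda]$. For a matching $\sigma$ of the feet, let $I_\sigma$ be $I$ with the corresponding links added. Put $\sigma^*=\{a_1b_1,a_2b_2,a_3b_3\}$.

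*A cheap fractional solution.* Let $\mathcal A$ be the event that the optimal path of $I_{\sigma^*}$ traverses the links $a_1b_1$, $a_2b_2$, $a_3b_3$ in this order and in these directions.

Estimate (10) also holds for $I$, with a constant independent of $h$. Thus w.h.p. the optimal path of $I$ has $K'\ge\kappa n/\lambda-2$ negative edges between inner nodes. By the Mecke formula,

$$\Pr(\mathcal A)=\frac{(n/\lambda)^3}{(n-N-2)^6}\,\mathbb E\binom{K'}3\ge p_0$$

for large $n$, where $p_0>0$ does not depend on $h$.

Suppose that $\mathcal A$ holds and the feet are distinct. Delete the three links from that path. Put $y_e=1$ on its remaining edges and on the six legs, and $y_e=1/2$ on the triangle edges.

After adding an edge $ts$ of value 1, the support consists of two triangles of value $1/2$ joined by three disjoint paths of value 1. Every node of the support has degree 2 in $y$, and every cut of the support has value at least 2.

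Without the added edge, there is therefore a unit $s$-$t$ flow $f$ with $f_{ij}=-f_{ji}$ and $|f_{ij}|\le y_{ij}$. It saturates the edges at $s$ and $t$. The vector $x_{ij}=(y_{ij}+f_{ij})/2$ satisfies (1). For $S\subseteq V_{st}$, the value $x(\delta^+(S))$ is half the $y$-value of the cut, so (2) and (3) hold too. The deleted links cost at least $-3\lambda$, and hence in the planted instance

$$\mathrm{LP}\le\mathrm{OPT}(I)+3\lambda-0.9\lambda(6h+3).\tag{12}$$

*Links between feet save little.* Adding a link saves at most the measure of the set of weights at which that link would be used. Add the links of $\sigma$ one at a time and apply Lemma 5 with $j=1$. This bounds $\mathbb E[\mathrm{OPT}(I)-\mathrm{OPT}(I_\sigma)]$ by a constant independent of $h$.

By Markov's inequality, there is a constant $M_0$, independent of $h$, such that with probability at least $1-p_0/4$,

$$\mathrm{OPT}(I_\sigma)\ge\mathrm{OPT}(I)-M_0\quad\text{for every matching }\sigma.\tag{13}$$

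*Other ways into the gadget.* An *outer edge* is a Poisson edge between a private node and a node of $I$. Two outer edges, or one outer edge and one foot, define an *outer link* between the two corresponding nodes of $I$. Its weight is half the total weight of the outer edges involved.

A *pattern* is a matching $\sigma$ together with between 1 and $N$ outer links, with no foot or outer edge used twice. It is *active* if, after its outer links are added to $I_\sigma$, the optimal path uses all of them.

For a given pair of nodes, the outer links of weight $w$ have intensity $O_N(1)(1+w)\,dw/n^2$. For links that involve a foot, this includes the probability of the foot's position. By the Mecke formula and Lemma 5, the expected number of active patterns is $O_N(1)$.

Condition on $I$, the feet and the links between feet. With probability at least $p_0/2$, all of the following hold:

- the feet are distinct and $\mathcal A$ occurs;
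- inequality (13) holds;
- the conditional expected number of active patterns is at most a constant $\mu_0=\mu_0(N,\lambda)$.

Put $M=4N\lambda$. By (11), with conditional probability at least $e^{-\mu_0-NM}$ there is no active pattern and no outer edge of weight at most $M$. W.h.p. there is also no Poisson edge of weight at most $M$ between private nodes. Assume all of this.

Adding the outer links of a pattern to $I_\sigma$ now leaves the optimum unchanged. Otherwise, the outer links used by the new optimal path would form an active pattern.

*A lower bound on OPT.* Let $Q$ be an elementary $s$-$t$ path in the planted instance. A *pass* of $Q$ is a maximal run of private nodes, together with its entering and leaving edges. The passes contain at most $2N$ edges in total.

Replace each pass by the corresponding link between feet or outer link. By the previous paragraph and (13), the resulting path costs at least $\mathrm{OPT}(I)-M_0$. Links between feet have nonpositive cost, and an outer link costs less than its weight. Therefore

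$$c(Q)\ge\mathrm{OPT}(I)-M_0+\Bigl[c(\text{passes})-\tfrac12(\text{weight of the outer edges of }Q)\Bigr].$$

If some pass uses a non-gadget edge, the bracket is at least $M/2-2N\lambda=0$. Otherwise, each triangle supports at most one pass, which has at most $2h+2$ edges. In both cases the bracket is at least $-\lambda(4h+4)$. Together with (12), this gives

$$\mathrm{OPT}-\mathrm{LP}\ge1.4\lambda h-4.3\lambda-M_0.$$

Fix $h$ so that the right-hand side is at least $D$. The planted instance then has gap at least $D$ with probability bounded away from zero.

*Removing the planting.* In the original Poisson instance, let $Z$ count the labelled copies of the gadget on inner nodes with all weights at most $\lambda/10$.

The gadget has $6h+6$ nodes and equally many edges, so $\mathbb EZ\to(\lambda/10)^{6h+6}$. None of its subgraphs has more edges than nodes, so $\mathbb EZ^2=O(1)$.

Let $\mathcal G$ be the event that the gap is at least $D$. By the Mecke formula and symmetry, $\mathbb E[Z\mathbf 1_{\mathcal G}]/\mathbb EZ$ is the probability of $\mathcal G$ in the planted instance, given that the feet are distinct. Hence

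$$\Pr(\mathcal G)\ge\frac{(\mathbb E[Z\mathbf 1_{\mathcal G}])^2}{\mathbb EZ^2}$$

is bounded away from zero. □

### 3.3. The relative gap above $1/e$

The loss of exactness does not affect the leading order of the bound. The proof uses rounding and patching, in the tradition of [7, 4].

**Theorem 7.** *Let $\lambda>1/e$. In the symmetric model, $\mathrm{LP}/\mathrm{OPT}\to1$ in probability.*

*Proof.* Add to the undirected complete graph an artificial edge $st$ of cost 0. Let $R$ be the minimum cost of an edge vector $y\ge0$ with

$$2y_e\le y(\delta(v))\le2\qquad\forall v\in V,\ e\in\delta(v).$$

By (4), a *GCS* solution gives such a vector, with value 1 on the artificial edge. Thus $R\le\mathrm{LP}$, and clearly $-\lambda n\le R\le0$. By (10) and Markov's inequality, it suffices to prove that $\mathbb E[\mathrm{OPT}-R]=o(n)$.

*Rounding.* Let $y$ be an optimal vertex, and let $F$ be its set of fractional edges. Every node met by $F$ meets at least two edges of $F$.

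The tight constraints at such a node impose at most one independent equation on $F$. If $y(\delta(v))=2$, this is the degree equation. Otherwise, two constraints $2y_e\le y(\delta(v))$ can be tight only if they are the same equation on $F$.

Since $y$ is a vertex, $F$ has at most as many edges as nodes. So $F$ is a union of disjoint cycles, with an equation $y_e=y_f$ or $y_e+y_f=1$ at every node. The unique solution is $y=1/2$ on $F$.

Since $R\le0$, the original edges in the support of $y$ have total weight at most $2\lambda n$. Consider any family of disjoint cycles in this support. At most $n/\omega$ of them are longer than $\omega$, at most $2\lambda n/\omega$ contain an edge of weight above $\omega$, and at most one contains the artificial edge. The expected number of all other cycles in the graph is at most $\omega^{\omega+1}=o(n)$. So w.h.p. every such family has $o(n)$ members.

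On each cycle of $F$, ignore the equation at one node. The other equations have two complementary 0/1 solutions; choose the cheaper one. Delete the exceptional nodes, the nodes $s$ and $t$, and one node of each remaining cycle. We obtain $o(n)$ disjoint paths with total cost at most $R+o(n)$ and total weight at most $2\lambda n$.

*Patching.* Fix $0<\varepsilon<1/2$ and write $X=\min\{X'/(1-\varepsilon),X''/\varepsilon\}$, where $X'$ and $X''$ are independent copies of the weights. Construct the paths from $X'$. Under $X$ they cost at most $R(X')+O(\varepsilon n)$.

For a large constant $k$, cut the paths into oriented segments of $k^2$ nodes, discarding $o(n)$ leftover nodes. Draw an arc from one segment to another if some edge with $X''/\varepsilon\le2/\varepsilon^3$ joins the last $k$ nodes of the first to the first $k$ nodes of the second.

Put $a=\lceil\varepsilon n/k^2\rceil$. Two given disjoint sets of $a$ segments have no arc from the first to the second with probability at most $e^{-2n/k^2}$. There are at most $3^{n/k^2}$ such pairs, so w.h.p. every pair has an arc. A digraph with this property has a directed path that misses fewer than $2a$ vertices [2].

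Join the segments along this path. The new edges cost at most $2n/(\varepsilon^3k^2)$. We discard $O(\varepsilon n+n/k)$ old edges, each of which raises the cost by at most $\lambda$. Finally, attach $s$ and $t$ as in Section 3.2, using $X''$. For $k$ large enough, w.h.p.

$$\mathrm{OPT}\le R(X')+O(\varepsilon n).$$

The exceptional event contributes $o(n)$ to the expectation, since $\mathrm{OPT}-R(X')\le X_{st}+\lambda n$. As $R(X')$ has the same law as $R$, and $\varepsilon$ is arbitrary, the result follows. □

## 4. Comparison with the weaker formulations

The following relaxations, all taken from [12], replace (3) by other constraints.

- *DFJ:* $x(A(S))\le|S|-1$ for $S\subseteq V_{st}$ with $|S|\ge2$.
- *MTZ:* $u_j\ge u_i+1+(n-1)(x_{ij}-1)$ for inner $i\ne j$.
- *RLT:* $\alpha=\beta+x$, and $\alpha(\delta^-(k))=\beta(\delta^+(k))$ for inner $k$. Here $\beta=0$ on $\delta^+(s)$, while $x\le\beta$ and $\alpha\le(n-1)x$ on the other arcs.
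- *SF:* $0\le q\le(n-1)x$, and $q(\delta^-(k))-q(\delta^+(k))=x(\delta^-(k))$ for $k\ne s$.

**Proposition 8.** *Let $0<\lambda<1/e$, and consider any of these four relaxations.*

*(a) In the symmetric model, w.h.p. its value is $-\Theta(n)$.*

*(b) In the asymmetric model, it is exact with probability tending to $\gamma e^\lambda<1$.*

*Proof.* Take an $s$-$t$ walk with $\ell\le n-1$ arcs. Let its $i$-th arc contribute $1$, $i$, $i-1$ and $\ell-i+1$ to $x$, $\alpha$, $\beta$ and $q$, respectively. This satisfies (1) and the constraints of *RLT* and *SF*. Hence a convex combination of such walks is feasible for both relaxations whenever it satisfies (2).

Fix disjoint sets $H_1,\dots,H_4$ of $\lfloor n/8\rfloor$ inner nodes each. By the Chernoff bound, w.h.p. every inner node has, through each $H_i$, at least $n^{1/3}$ two-arc routes from $s$ and at least $n^{1/3}$ two-arc routes to $t$ of weight at most $n^{3/4}$.

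(a) W.h.p. the inner nodes outside the $H_i$ contain a matching of $r=\Theta(n)$ edges, each of cost at most $-\lambda/2$. For each matching edge $vw$ and each $i\in\{1,2\}$, take a walk that

- goes from $s$ to $v$ by one of the above routes through $H_i$;
- goes to $w$ and back $\lfloor r/2\rfloor-1$ times;
- goes to $t$ by one of the above routes through $H_{i+2}$.

The average of these $2r$ walks has cost $-\Omega(n)$, and $z_k\le1/2$ at every inner node. It is therefore feasible for *RLT*, *SF* and *DFJ*, and for *MTZ* with constant $u$. By (2), no feasible point costs less than $-\lambda n$.

(b) The numbers of negative cycles of lengths $k=2,3,\dots$ converge to independent Poisson variables with means $k^{k-1}\lambda^k/k!$; see [10]. Long cycles are negligible by the estimate in the proof of Theorem 4.

The sum of $k^{k-1}\lambda^k/k!$ over $k\ge1$ is the root $T<1$ of $Te^{-T}=\lambda$, namely $T=\lambda/\gamma$. So the probability of having no negative cycle tends to $e^{\lambda-T}=\gamma e^\lambda$. In that case all four relaxations are exact.

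Suppose now that there is a negative cycle $C$. Outside an event of probability $o(1)$, we have $|C|\le\omega$ and $c(C)\le-n^{-1/8}$. The second bound holds because the expected number of cycles of length at most $\omega$ with cost in $[-n^{-1/8},0]$ is $o(1)$. Moreover, (9) applied to the optimal path $P$ shows that $P$ avoids $C$.

Take an elementary four-arc $s$-$t$ path $W_0$ of weight at most $2n^{3/4}$ that meets $C$ only at its middle node. Insert $j=\lfloor(n-5)/|C|\rfloor$ turns around $C$. The resulting walk $W$ has negative cost, whereas $\mathrm{OPT}>0$.

Give $W$ the coefficient $1/(2j+2)$, and give $P$ the rest. This point costs less than OPT, satisfies (2), and has $z_k\le1/2$ on $C$. It is thus feasible for *RLT* and *SF*.

For *DFJ*, a set $S$ with at least two nodes of $C$ has $\sum_{k\in S}z_k\le|S|-1$. Inside any other set, the point agrees with a convex combination of $P$ and $W_0$.

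For *MTZ*, take the same convex combination of the positions along $P$ and $W_0$, with position 1 for nodes not on the path. This satisfies the constraints on the arcs outside $C$. On the arcs of $C$, we have $|u_i-u_j|\le1$ and $x_{ij}\le1/2$, which suffices for large $n$. □

## 5. Conclusions

For symmetric mean-field costs and fixed $\lambda\ne1/e$, the *GCS* relaxation is exact with high probability if and only if $\lambda<1/e$. By the equivalence proved in [12], the same holds for the multicommodity-flow relaxation.

Below $1/e$, the cutset inequalities force a solution to pay a logarithmic price to reach a negative cycle, and this outweighs the gain. Above $1/e$, the optimal path has linear length. With probability bounded away from zero, it then comes close enough to a pair of triangles for a half-integral solution to be cheaper.

Three questions remain open. We have not shown that the probability of exactness tends to zero above $1/e$, although longer odd cycles suggest that it does. We have not treated $\lambda=1/e$. Finally, the obstruction in Theorem 6 relies on symmetry, so exactness in the asymmetric model above $1/e$ requires a different argument.
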